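\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Pull Rate for\\ Deceptive Exploration in Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the deceptive exploration model of \citet{vurankaya}, in which an agent must stay within Kullback-Leibler (KL) divergence $\epsilon$ of Gaussian Thompson Sampling at every step. Their main theorem concerns an agent that spends this budget on one suboptimal arm with gap $\Delta$. Provided that no arm is abandoned, the agent almost surely pulls that arm $(1+o(1))\,2\sigma\sqrt{\epsilon T}/\Delta$ times in $T$ steps. We give a short proof of this theorem. A single $L^2$-bounded martingale expresses the square of a pull count as a weighted sum of pull probabilities, for any bandit algorithm. For the deceptive agent the terms of this sum converge, and the theorem follows by averaging. The proof needs no auxiliary process, no coupling, and no concentration inequality for waiting times.
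\end{abstract}

\section{Introduction}

A learner that is being watched may want information that its prescribed algorithm would collect only slowly. If that algorithm is randomized, the learner can tilt its action probabilities toward the arms it cares about, and a small tilt is hard to notice. \citet{vurankaya} call this behavior \textit{deceptive exploration}. They prescribe Thompson Sampling \citep{thompson} and limit the tilt by a per-step KL budget. Their Theorem~1 shows that such a budget raises the number of pulls of a suboptimal arm from order $\log T$ to order $\sqrt{T}$, and it identifies the constant.

The original proof uses seven lemmas. It first studies an idealized Bernoulli process through a tail bound for sums of geometric waiting times \citep{janson} and the Borel--Cantelli lemma. It then compares the bandit with two such processes by a coupling. Because the comparison applies only after a random time and up to several slack parameters, the upper and lower bounds on the rate are derived separately.

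We work with the bandit itself. Let $N_t$ be the number of pulls of an arm before time $t$, and let $q_t$ be the probability of pulling it at time $t$. We show that, under any algorithm,
\[
N_T^2\sim 2\sum_{t=1}^T (N_t+1)\,q_t
\]
almost surely on the event that $N_T\to\infty$. The underlying martingale has variance at most $\sum_k k^{-2}$ whatever the $q_t$ are, so we need no preliminary estimate of them. What remains is to compute the limit of $N_tq_t$ along a fixed trajectory. In that computation, two uses of convexity replace the series expansions of the KL divergence in the original proof. We obtain the full theorem, with the same constant and mode of convergence, and we also allow ties for the best arm.

\textbf{Related Work.} The model and the theorem are due to \citet{vurankaya}, whose proof is the only earlier one that we know. So is the observation that boosting turns an exponentially small probability into one of order $1/N_t$. We follow this observation, but we assume none of their lemmas.

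For unperturbed Thompson Sampling, \citet{kalkanli} and \citet{fan} prove almost sure logarithmic laws, the latter by a coupling with geometric waiting times. Our estimate of the Thompson Sampling probabilities is the standard one in this literature. In particular, the lower bound through a fixed threshold above the best mean appears in \citet{kalkanli}. \citet{santi} prove a different square-root law, for Markov decision processes with one KL budget for the whole trajectory. Their attack mixes the default policy with a deterministic one, as does the feasible point in our Lemma~\ref{lem:kl}.

The martingale tools are classical. Our Lemma~\ref{lem:count} is a weighted form of L\'evy's conditional Borel--Cantelli lemma \citep{dubins,freedman}, whose textbook proof also combines martingale convergence with Kronecker's lemma \citep[Chapter~12]{williams}. Dividing increments by the current count to get an $L^2$-bounded martingale is a familiar device for reinforced random walks \citep[Proposition~2.3]{tarres}. Passing to a power of a process whose drift vanishes is standard in Lamperti's problem \citep{menshikov}. Our contribution is to combine these ideas so that the comparison argument becomes unnecessary.

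\section{Preliminaries}

\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $\mathcal{S}_K$ for the probability vectors on $[K]$, and $\delta_a\in\mathcal{S}_K$ for the point mass at $a$. The KL divergence is $d_{KL}(q,p)=\sum_j q_j\log(q_j/p_j)$, with $0\log 0=0$. The relation $u_t\sim v_t$ means $u_t/v_t\to1$.

The standard normal tail $\bar\Phi$ satisfies $(2\pi)^{-1/2}e^{-(z+1)^2/2}\le\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, by integration over $[z,z+1]$ and the Chernoff bound. Hence
\begin{equation}\label{eq:tail}
-\log\bar\Phi(z)\sim z^2/2\qquad\text{as }z\to\infty.
\end{equation}
Besides the strong law of large numbers, we use two textbook facts \citep[Chapter~12]{williams}. First, a martingale that is bounded in $L^2$ converges almost surely. Second, Kronecker's lemma: if $\sum_t x_t$ converges and the sequence $c_t>0$ is nondecreasing and unbounded, then $\sum_{t\le T}c_tx_t=o(c_T)$.

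\subsection{Multiarmed Bandits}

There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K$, labeled so that $\mu_1=\max_j\mu_j$. We call arm $j$ suboptimal if $\mu_j<\mu_1$. Each arm $j$ carries its own independent sequence of i.i.d.\ $\mathcal{N}(\mu_j,\sigma^2)$ rewards, and its $k$th pull reveals the $k$th term.

Let $A_t$ be the arm pulled at time $t$, and let $\mathcal{F}_t$ be the $\sigma$-field of the agent's actions and observations through time $t$. The pull counts and the agent's pull probabilities are
\[
N_{j,t}=\sum_{s=1}^{t-1}\mathbf{1}_{A_s=j},\qquad q_{j,t}=\mathbb{P}(A_t=j\mid\mathcal{F}_{t-1}).
\]
We denote by $\hat\mu_{j,t}$ the average of the first $N_{j,t}$ rewards of arm $j$. By the strong law, $\hat\mu_{j,t}\to\mu_j$ almost surely on the event that $N_{j,t}\to\infty$.

\subsection{Thompson Sampling}

With a flat prior, Thompson Sampling draws independent variables $Z_{j,t}\sim\mathcal{N}(\hat\mu_{j,t},\sigma^2/N_{j,t})$ and pulls the arm with the largest draw. Let $\mathbb{P}_t$ denote probability over these draws, with the history held fixed. The reference probabilities are
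\[
p_{j,t}=\mathbb{P}_t\Big(Z_{j,t}=\max_i Z_{i,t}\Big)\in(0,1).
\]
They are defined once every arm has been pulled. We allow any rule during this initialization, and conditions on the agent's behavior refer to the steps after it.

\section{Problem Statement}

An observer sees the pulled arms and the rewards above, called \textit{public}, and expects the arms to be drawn from $p_t=(p_{j,t})_j$. The agent also receives \textit{private} rewards, which give it a reason to sample a publicly suboptimal arm but play no part in the proof. To remain plausible, it must choose $q_t=(q_{j,t})_j$ with $d_{KL}(q_t,p_t)\le\epsilon$, where $\epsilon>0$ is fixed.

\textbf{Problem.} Suppose that the agent uses its budget at every step to favor a suboptimal arm $a$. Determine the growth of $N_{a,T}$ on the event
\[
\mathcal{I}=\{N_{j,t}\to\infty\text{ for every }j\in[K]\}.
\]

\textbf{Remark:} \textit{Like \citet{vurankaya}, we work on the event $\mathcal{I}$. This restriction cannot be dropped, since with positive probability the agent can lock onto arm $a$ forever (Appendix~\ref{app:lock}). Our proof does not assume that $\mathbb{P}(\mathcal{I})=1$, and it never conditions on $\mathcal{I}$.}

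\section{Deriving the Rate of Pulls Under a KL Constraint}

We ask two questions: how much probability does the budget buy in one step, and how do these probabilities add up to a pull count? Each is answered by one lemma. Appendix~\ref{app:proofs} contains all the proofs for this section.

Pulling arm $a$ with certainty costs $d_{KL}(\delta_a,p)=\log(1/p_a)$. The first lemma says that the agent can afford a fraction $\epsilon/\log(1/p_a)$ of such a pull, and little more when $p_a$ is small.

\begin{lemma}\label{lem:kl}
Let $p,q\in\mathcal{S}_K$, where $p$ has positive entries and $d_{KL}(q,p)\le\epsilon$.
\begin{enumerate}
\item[(i)] Every $j\in[K]$ satisfies $q_j\log(1/p_j)\le\epsilon+q_j-q_j\log q_j\le\epsilon+1$.
\item[(ii)] If $q$ maximizes $q_a$ under the KL constraint and $p_a\le e^{-\epsilon}$, then $q_a\log(1/p_a)\ge\epsilon$.
\end{enumerate}
\end{lemma}

\begin{definition}[\citealp{vurankaya}]
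The agent \emph{boosts} arm $a$ at time $t$ if $q_t$ has the largest $a$th coordinate among all $q\in\mathcal{S}_K$ with $d_{KL}(q,p_t)\le\epsilon$.
\end{definition}

For the second question, give the $k$th pull of an arm the weight $k$. The first $N$ pulls then weigh about $N^2/2$ in total. The next lemma lets us replace each pull in this total by its conditional probability.

\begin{lemma}\label{lem:count}
For any algorithm and any arm $j$, almost surely on the event that $N_{j,T}\to\infty$,
\begin{equation}\label{eq:count}
N_{j,T}^2\sim2\sum_{t=1}^T(N_{j,t}+1)\,q_{j,t}.
\end{equation}
\end{lemma}

For a boosted arm with gap $\Delta=\mu_1-\mu_a$, Gaussian tails give $\log(1/p_{a,t})\sim N_{a,t}\Delta^2/(2\sigma^2)$. Lemma~\ref{lem:kl} then shows that the terms of the sum in \eqref{eq:count} tend to $2\epsilon\sigma^2/\Delta^2$, which yields the rate.

\begin{theorem}[{\citealp[Theorem~1]{vurankaya}}]\label{thm:rate}
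If the agent boosts a suboptimal arm $a$ at every step, then almost surely on $\mathcal{I}$,
\[
\lim_{T\to\infty}\frac{N_{a,T}}{\sqrt{T}}=\sqrt{\frac{4\epsilon\sigma^2}{(\mu_1-\mu_a)^2}}.
\]
\end{theorem}

The proof uses the maximality of $q_{a,t}$ only once, through Lemma~\ref{lem:kl}(ii), and only for the lower bound. The same constant therefore bounds $\limsup_T N_{a,T}/\sqrt{T}$, almost surely on $\mathcal{I}$, for every algorithm that respects the KL constraint.

\section{Conclusion}

We derived the exact $\sqrt{T}$ pull rate of deceptive exploration from a one-step convexity bound and an asymptotic identity for squared pull counts. Since the identity holds for every algorithm, it reduces the theorem to a limit along a single trajectory.

Neither lemma involves the reward distributions. A natural next step is to apply them to other reward families and other randomized reference algorithms, where the remaining task is to find the decay rate of the reference probabilities.

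\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Proofs of Technical Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:kl}}

(i) We have $u\log(u/v)\ge u-v$ for $u\ge0$ and $v>0$. Applying this to every coordinate other than $j$ gives
\[
\epsilon\ \ge\ d_{KL}(q,p)\ \ge\ q_j\log\frac{q_j}{p_j}+(1-q_j)-(1-p_j)\ \ge\ q_j\log\frac{q_j}{p_j}-q_j,
\]
which rearranges to the first inequality. The second is the case $u=q_j$, $v=1$.

(ii) Let $s=\epsilon/\log(1/p_a)\in(0,1]$. By convexity,
\[
d_{KL}\big((1-s)p+s\delta_a,\ p\big)\ \le\ s\,d_{KL}(\delta_a,p)\ =\ \epsilon .
\]
This mixture is therefore feasible, and its $a$th coordinate is at least $s$. Hence $q_a\ge s$. \qed

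\subsection{Proof of Lemma \ref{lem:count}}

Write $I_t=\mathbf{1}_{A_t=j}$ and $n_t=N_{j,t}+1$. Then $n_t$ is $\mathcal{F}_{t-1}$-measurable, and $n_t=k$ at the time of the $k$th pull of arm $j$. Thus $M_T=\sum_{t\le T}(I_t-q_{j,t})/n_t$ is a martingale, and
\[
\mathbb{E}[M_T^2]
=\mathbb{E}\sum_{t\le T}\frac{q_{j,t}(1-q_{j,t})}{n_t^2}
\le\mathbb{E}\sum_{t\le T}\frac{q_{j,t}}{n_t^2}
=\mathbb{E}\sum_{t\le T}\frac{I_t}{n_t^2}
\le\sum_{k\ge1}\frac1{k^2}.
\]
So $M_T$ converges almost surely. On a trajectory where it converges and $n_T\to\infty$, Kronecker's lemma with $c_t=n_t^2$ gives $\sum_{t\le T}n_t(I_t-q_{j,t})=o(n_T^2)$. Moreover,
\[
\sum_{t\le T}n_tI_t=1+2+\dots+N_{j,T+1}\sim n_T^2/2 .
\]
Subtracting, we get $\sum_{t\le T}n_tq_{j,t}\sim n_T^2/2\sim N_{j,T}^2/2$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $\Delta=\mu_1-\mu_a$. Almost every trajectory in $\mathcal{I}$ satisfies \eqref{eq:count} and $\hat\mu_{j,t}\to\mu_j$ for all $j$. Fix one such trajectory. Along it, $Z_{j,t}$ has mean tending to $\mu_j$ and variance tending to $0$, so $Z_{j,t}\to\mu_j$ in $\mathbb{P}_t$-probability.

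\medskip\noindent\textbf{Suboptimal Arms Are Rarely Pulled:}
If $j$ is suboptimal, then $p_{j,t}\le\mathbb{P}_t(Z_{j,t}\ge Z_{1,t})\to0$, so $q_{j,t}\le(\epsilon+1)/\log(1/p_{j,t})\to0$ by Lemma~\ref{lem:kl}(i). Since $N_{j,t}+1\le t$, the sum in \eqref{eq:count} is $o(T^2)$, and hence $N_{j,T}=o(T)$.

Let $b=b(t)$ be an arm with the most pulls before time $t$. As $N_{b,t}\ge(t-1)/K$, we must have $\mu_b=\mu_1$ for all large $t$. Therefore
\begin{equation}\label{eq:leader}
\hat\mu_{b,t}\to\mu_1\qquad\text{and}\qquad N_{a,t}/N_{b,t}\to0 .
\end{equation}

\medskip\noindent\textbf{The Reference Probability:}
Fix $x>\mu_1$. Arm $a$ has the largest draw if its draw alone exceeds $x$, and only if $Z_{a,t}\ge Z_{b,t}$. By independence of the draws, for large $t$,
\[
\mathbb{P}_t\Big(\max_{j\ne a}Z_{j,t}\le x\Big)\,
\bar\Phi\Big(\sqrt{N_{a,t}}\;\frac{x-\hat\mu_{a,t}}{\sigma}\Big)
\ \le\ p_{a,t}\ \le\
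\bar\Phi\Big(\sqrt{N_{a,t}}\;\frac{\hat\mu_{b,t}-\hat\mu_{a,t}}{\sigma\sqrt{1+N_{a,t}/N_{b,t}}}\Big).
\]
The first factor on the left tends to $1$. The two fractions tend to $(x-\mu_a)/\sigma$ and, by \eqref{eq:leader}, to $\Delta/\sigma$. Both limits are positive, so by \eqref{eq:tail} every limit point of $\log(1/p_{a,t})/N_{a,t}$ lies between $\Delta^2/(2\sigma^2)$ and $(x-\mu_a)^2/(2\sigma^2)$. Letting $x\downarrow\mu_1$ gives
\begin{equation}\label{eq:exponent}
\frac{\log(1/p_{a,t})}{N_{a,t}}\to\frac{\Delta^2}{2\sigma^2}.
\end{equation}

\medskip\noindent\textbf{The Rate:}
We showed that $p_{a,t}\to0$ and $q_{a,t}\to0$, so the two parts of Lemma~\ref{lem:kl} give $q_{a,t}\log(1/p_{a,t})\to\epsilon$. Dividing by \eqref{eq:exponent}, we find that $N_{a,t}q_{a,t}$, and hence $(N_{a,t}+1)q_{a,t}$, tends to $2\epsilon\sigma^2/\Delta^2$. The averages of this sequence have the same limit, so \eqref{eq:count} yields
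\[
\frac{N_{a,T}^2}{T}\ \sim\ \frac2T\sum_{t=1}^T(N_{a,t}+1)\,q_{a,t}\ \to\ \frac{4\epsilon\sigma^2}{\Delta^2}.
\]
Taking square roots completes the proof. \qed

\section{Necessity of the Restriction to $\mathcal{I}$}\label{app:lock}

This section is not used in the proof of Theorem~\ref{thm:rate}. Suppose that the agent pulls each arm once and then boosts arm $a$ at every step. The running averages of the reward sequence of arm $a$ converge almost surely, so for some real $L$ they all exceed $L$ with positive probability. Choose $R>0$ with $(K-1)\bar\Phi\big(R/(\sigma\sqrt2)\big)\le1-e^{-\epsilon}$. Independently, and with positive probability, the first reward of every other arm is below $L-R$.

Suppose that both events occur. As long as no other arm has been pulled twice, each difference $Z_{a,t}-Z_{j,t}$ with $j\ne a$ has mean at least $R$ and variance at most $2\sigma^2$. A union bound gives $p_{a,t}\ge e^{-\epsilon}$, so $\delta_a$ is feasible and the agent pulls arm $a$. By induction it does so forever. Thus $N_{a,T}/T\to1$ with positive probability.

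\end{document}
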